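# The Exact Risk of Bayesian Matrix Completion under a General Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting prediction risk of noisy matrix completion, entry by entry. The sampling distribution is arbitrary, except that each entry has a vanishing chance of being observed. The $m\times p$ matrix has a growing number $r$ of Gaussian factors with arbitrary bounded strengths, and the sample size may be any constant multiple of $r(m+p)$. We prove that the Bayes risk is given by an explicit convex program. We also prove that the spectral scaled Student posterior, after clipping and a short averaging, attains this risk without knowing the rank, the strengths or the sampling distribution. Two consequences are an oracle inequality with leading constant 1 and no logarithmic factor, and a counting rule that identifies which entries can be recovered.

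## 1. Introduction

In recommender systems and other applications of matrix completion, some entries are much more likely to be observed than others. Under uniform sampling, the order of the required sample size and of the error is well understood (Candès and Tao, 2010; Koltchinskii et al., 2011; Hariri, 2026; Yan et al., 2026). Penalized estimators have also been analysed under non-uniform sampling (Negahban and Wainwright, 2012; Klopp, 2014). These bounds hold up to unspecified constants.

Bayesian methods need no condition on the sampling distribution. Mai and Alquier (2015) showed this for a factorization prior. Mai (2021) studied the spectral scaled Student prior, for which he gave an oracle inequality with leading constant $1+\delta$ and remainder $r(m+p)\log(mp)/n$. He left open whether the constant can be 1 and whether the logarithm is necessary.

Such bounds say little when $n$ is a fixed multiple of $r(m+p)$, which is the range where completion becomes possible. They do not show how the error depends on the sampling distribution, which entries can be predicted, or whether the Student prior loses anything against a correctly specified prior. To our knowledge, exact risks in this range have only been predicted, by non-rigorous methods and for uniform sampling (Kabashima et al., 2016).

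We answer these questions for matrices with Gaussian factors, the model used in the simulations of Mai (2021). Theorem 1 gives the exact risk under a general sampling distribution and shows that the Student posterior attains it. Theorem 2 gives the reason: using the Student prior in place of the true law costs $r^2$ times a logarithm, rather than $r(m+p)$ times a logarithm.

## 2. Bayesian matrix completion

### 2.1 Model

Let $M^*\in\mathbb R^{m\times p}$ and $N=m+p$. We observe
$$Y_k=M^*_{X_k}+\sigma\xi_k,\qquad k=1,\dots,n.$$
The positions $X_k$ are observed and i.i.d. with law $\Pi$. The $\xi_k$ are i.i.d. $\mathcal N(0,1)$, and $\sigma>0$ is known. The positions, the noise and $M^*$ are independent. The loss is $\|A\|_{F,\Pi}^2=\sum_{ij}\Pi_{ij}A_{ij}^2$.

For a random $M^*$, let $\mathrm{mmse}_{ij}(k)$ be the mean squared error of the conditional expectation of $M^*_{ij}$ given the first $k$ observations. No estimator based on these observations does better, even if it knows $\Pi$ and the law of $M^*$.

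### 2.2 The spectral scaled Student prior and the estimator

Following Dalalyan (2020) and Mai (2021), we take
$$\pi(M)\propto\det(\tau^2 I_m+MM^\top)^{-(m+p+2)/2},$$
here with $\tau=\sigma N^{-4}n^{-1/2}$. Let $\hat\rho_k$ be the ordinary posterior given the first $k$ observations, and let $[y]_\theta$ be the projection of $y$ onto $[-\theta,\theta]$. Define
$$\hat M_{k,ij}=\int \mathbb E_\xi[M_{ij}+\sigma\xi]_\theta\,\hat\rho_k(dM),\qquad \widetilde M=\frac1h\sum_{k=n-h+1}^n\hat M_k .$$
Thus $\widetilde M$ is a smoothly clipped posterior mean, averaged over the last $h$ sample sizes. It uses neither $\Pi$ nor the rank.

### 2.3 Theoretical guarantees

Let $\mathcal V$ be the disjoint union of the rows and the columns. We regard an entry $e=(i,j)$ as an edge between two vertices of $\mathcal V$.

**Assumption 1.** There are deterministic numbers $L\ge\gamma_1\ge\dots\ge\gamma_r\ge0$ and i.i.d. vectors $u_x\sim\mathcal N(0,I_r)$, $x\in\mathcal V$, such that
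$$M^*_{ij}=u_i^\top\Gamma u_j/\sqrt r,\qquad \Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r).$$

**Assumption 2.** We consider a sequence of problems in which $\sigma$, $L$ and $c_0>0$ are fixed, and
$$n\ge c_0\,rN,\qquad r/\log N\to\infty,\qquad n\max_{ij}\Pi_{ij}\to0 .$$

There is no lower bound on $\Pi$, and no condition on its marginals, its connectivity or the ratio $m/p$. Neither $\Pi$ nor $\Gamma$ needs to converge.

For $q\in[0,1)^{\mathcal V\times r}$, put
$$R_{ij}(q)=\frac1r\sum_{l=1}^r\gamma_l^2(1-q_{il}q_{jl}).$$
With $\psi(q)=-\log(1-q)-q$, define
$$\Phi(q)=\sum_{x\in\mathcal V}\sum_{l=1}^r\psi(q_{xl})+n\sum_{ij}\Pi_{ij}\log\Big(1+\frac{R_{ij}(q)}{\sigma^2}\Big).\tag{1}$$
Lemma 1 in the Appendix shows that $\Phi$ is convex in the variables $b_{xl}=\psi(q_{xl})$. It also shows that all minimizers give the same values $R^*_{ij}=R_{ij}(q)$ on the support of $\Pi$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

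(a) The Bayes risk satisfies
$$\sum_{ij}\Pi_{ij}\,\big|\mathrm{mmse}_{ij}(n)-R^*_{ij}\big|\to0 ,$$
and the mutual information between $M^*$ and the data is $\frac12\min\Phi+o(n)$.

(b) Suppose also that $r\log^4N=o(N)$. With $\theta=\log N$ and $h=\lceil n/\log N\rceil$,
$$\sum_{ij}\Pi_{ij}\,\big|\mathbb E(\widetilde M_{ij}-M^*_{ij})^2-R^*_{ij}\big|\to0 .$$

A single estimator therefore has the optimal risk, including its constant, for all admissible $\Pi$ and $\Gamma$.

The last condition in Assumption 2 cannot be dropped. Take $m=p$, $\Gamma=I$ and $n=rN/4$, with $\Pi$ uniform on the diagonal. Each diagonal entry is observed about $r/2$ times, so the risk tends to 0, whereas (1) gives $R^*=1$.

Part (b) follows from part (a) and the next inequality, which needs neither assumption.

**Theorem 2.** Let $M^*$ be a random matrix of rank at most $r$, where $1\le r\le\min(m,p)$, with $\mathbb E\|M^*\|_F^2\le mpL^2$. Suppose that its law is invariant under left and right multiplication by orthogonal matrices. For every $\Pi$, $\theta>0$ and $1\le h\le n$,
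$$\mathbb E\|\widetilde M-M^*\|^2_{F,\Pi}\le\sum_{ij}\Pi_{ij}\,\mathrm{mmse}_{ij}(n-h)+\frac{C\theta^2r^2}{h}\log\Big(Nn\big(1+\tfrac L\sigma\big)\Big)+2\,\mathbb E(|Y_1|-\theta)_+^2,$$
where $C$ is an absolute constant.

The dimensions enter the second term only through a logarithm. This comes from the exponent $(m+p+2)/2$, which almost exactly cancels the Jacobian of the singular value decomposition at large singular values.

## 3. Consequences

The two corollaries below are deterministic statements about $R^*$. By Theorem 1, they describe both the Bayes risk and the risk of $\widetilde M$, up to $o(1)$.

### 3.1 An oracle inequality with leading constant 1

Let $M^*_{(k)}$ be obtained from $M^*$ by keeping its $k$ strongest factors, and put $\bar\gamma^2=r^{-1}\sum_l\gamma_l^2$.

**Corollary 1.** For every $\Pi$,
$$\sum_{ij}\Pi_{ij}R^*_{ij}\le\min_{0\le k\le r}\Big\{\mathbb E\|M^*_{(k)}-M^*\|_{F,\Pi}^2+(\sigma^2+\bar\gamma^2)\frac{k(m+p)}n\Big\}.$$

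### 3.2 Which entries can be recovered

Call a rectangle $I\times J$ an *$a$-core* if $(I,J)$ maximizes
$$n\,\Pi(I\times J)-a\,r\,(|I|+|J|).$$
For $a=1$, this is the expected number of observations in the rectangle minus its number of latent coordinates.

**Corollary 2.** Suppose that $\gamma_r>0$, and let $0<\eta<1$.

(i) If $\mathcal K$ is a $(1+\eta)$-core and $\sigma\le\eta/4$, then
$$\Pi\{e\in\mathcal K:\ R^*_e>2\sqrt\sigma\}\le\frac8{\eta\log(1/\sigma)}.$$

(ii) If $\mathcal K$ is a $(1-\eta)$-core and $0<\delta<\eta\gamma_r^2/2$, then for every $\sigma>0$,
$$\Pi\{e\notin\mathcal K:\ R^*_e\le\delta\}\le\frac2{\eta\log(\eta\gamma_r^2/(2\delta))}.$$

Thus, when $\gamma_r$ is bounded below and the noise is small, almost all entries inside the core are recovered and almost none outside it are. Parameter counting gives the exact threshold for every admissible $\Pi$.

## 4. Conclusion

The risk of matrix completion under general sampling is described by the convex program (1), and the spectral scaled Student prior attains it adaptively.

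These results are averages over random singular vectors, with Gaussian noise. They are not worst-case bounds. We have not removed the clipping or the averaging from the estimator, and we make no claim about the time needed to sample its posterior.

## Appendix

### A.1 Further related work

Exact Bayes risks are known at fixed rank (Lelarge and Miolane, 2019), including with inhomogeneous noise (Behne and Reeves, 2022; Guionnet et al., 2022). For slowly growing rank, they are known when all entries are observed with the same noise level (Barbier et al., 2024). Xu et al. (2025) treat proportional rank with measurements that behave like Gaussian ones. Singer and Cucuringu (2010) and Király et al. (2015) study the combinatorics of completable patterns, where counting conditions are necessary but in general not sufficient.

We use several known ideas:

- Averaging posteriors and applying the chain rule is the progressive mixture argument (Yang and Barron, 1999; Catoni, 2004).
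- Proving optimality by integrating the error of an estimator is the area argument (Montanari and Tse, 2006; Deshpande et al., 2017).
- Step 5 of Lemma 3 is a standard resolvent calculation for a variance profile (Hachem et al., 2007).
- The change of variables in Lemma 1 resembles those used for sublinear elliptic equations (Brezis and Oswald, 1986).

The new steps are the prior mass bound (3), the convexity of (1), and a cavity construction that allows any admissible $\Pi$.

### A.2 A special case: uniform sampling

Let $m=p$, $\Gamma=I$ and $\alpha=n/(rN)$, with $\Pi$ uniform. By convexity and symmetry, $\Phi$ has a constant minimizer $q$. If $q>0$, it solves $\sigma^2+1-q^2=2\alpha(1-q)$. Hence
$$R^*=1-\Big(\alpha-\sqrt{(\alpha-1)^2+\sigma^2}\Big)_+^2 .$$
As $\sigma\to0$, this tends to $1$ for $\alpha\le\frac12$, to $4\alpha(1-\alpha)$ for $\frac12\le\alpha\le1$, and to $0$ for $\alpha\ge1$. This is the low-rank form of the prediction of Kabashima et al. (2016).

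### A.3 Proof of Theorem 2

The prior is invariant under transposition, so assume $m\le p$.

**Step 1: singular values of the prior.** For $0<z_1<\dots<z_d<1$, put
$$f_{d,a}(z)=\prod_{i<j}(z_j-z_i)\prod_i z_i^a(1-z_i)^{(p-m-1)/2},\qquad Z_{d,a}=\int f_{d,a}.$$
Consider a $d\times(d+p-m)$ matrix with density proportional to $\det(I+AA^\top)^{-(2d+p-m+\nu-1)/2}$. Its entries have variance $1/(\nu-2)$ (Gupta and Nagar, 2000, Chapter 4). The Jacobian of its singular value decomposition is proportional to $\prod_{i<j}|s_i^2-s_j^2|\prod_i s_i^{p-m}$. So the variables $z_i=1/(1+s_i^2)$ have density proportional to $f_{d,\nu/2-1}$. Under $\pi$, the matrix $M/\tau$ is the case $d=m$, $\nu=3$.

We have the factorization
$$f_{m,1/2}(z)=f_{r,1/2}(z_1,\dots,z_r)\,f_{m-r,r+1/2}(z_{r+1},\dots,z_m)\prod_{i\le r<j}(1-z_i/z_j).\tag{2}$$
Since $\int_0^1z^{1/2}(1-z)^{-1/2}dz<2$, it gives $Z_{m,1/2}\le2^rZ_{m-r,r+1/2}$.

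**Step 2: a perturbation of $M^*$.** Represent $M^*$ with Haar singular vectors independent of its singular values $s^*_1\ge s^*_2\ge\cdots$. Let $M'$ have the same singular vectors and singular values $\tau s_i$, chosen as follows.

- For $i\le r$, put $s_i=s_i^*/\tau+N^2(r+1-i+U_i/2)$, with independent $U_i$ uniform on $[0,1]$.
- Draw the remaining $s_i$, independently of these, from the law in Step 1 with $d=m-r$ and $\nu=2r+3$, conditioned on $\sum_{i>r}s_i^2\le N^2$. By Markov's inequality, this event has probability at least $1/2$.

Then $\|M'-M^*\|_F^2\le\tau^2N^7$.

Fix $s^*$ and put $S=s_1^*/\tau+N^3$. The values $s_1,\dots,s_r$ lie in $[N^2,S]$, are at least 1 apart, and have densities at most 1. On this interval, $|dz/ds|\ge1/(2S^3)$. So $(z_1,\dots,z_r)$ has density at most $(2S^3)^r$, and
$$f_{r,1/2}(z_1,\dots,z_r)\ge(2S^3)^{-r(r-1)/2}(4S)^{-r}.$$
For $i\le r<j$ we have $z_i/z_j\le1/N$, so the last product in (2) is at least $2^{-r}$.

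These bounds show that the density of $z$, divided by its prior density, is at most $S^{Cr^2}$. Both laws have independent Haar singular vectors. By convexity of the divergence and $\mathbb Es_1^*\le NL$,
$$KL(\mathrm{law}(M'),\pi)\le Cr^2\log\big(Nn(1+L/\sigma)\big).\tag{3}$$

**Step 3: prediction.** Let $P$ be the law of $n+1$ observations, and let $Q$ be their law when the matrix is drawn from $\pi$. Compare the joint law of $M'$ and the data with the joint law of the matrix and the data under the prior. The chain rule and convexity give
$$KL(P,Q)\le KL(\mathrm{law}(M'),\pi)+\frac{n+1}{2\sigma^2}\mathbb E\|M'-M^*\|_{F,\Pi}^2 .$$
The last term is at most 1.

Also $KL(P,Q)=\sum_{k=0}^n d_k$, where $d_k$ is the expected divergence between the two conditional laws of $Y_{k+1}$, given $X_{k+1}$ and the first $k$ observations.

Let $\bar M_k$ be the true conditional expectation of $M^*$. Its entries are predictive means of $Y_{k+1}$ under $P$. The entries of $\hat M_k$ are predictive means of $[Y_{k+1}]_\theta$ under $Q$. Pinsker's inequality yields
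$$\mathbb E\|\hat M_k-\bar M_k\|_{F,\Pi}^2\le4\theta^2d_k+2\,\mathbb E(|Y_1|-\theta)_+^2 .$$
By orthogonality, the left side is the risk of $\hat M_k$ minus the Bayes risk. Average over $k$, and use convexity of the loss and monotonicity of $\mathrm{mmse}_{ij}(k)$. ∎

### A.4 Proof of Theorem 1

Put
$$D_x=n\sum_y\Pi_{xy},\qquad \omega_x=1+D_x/r,$$
so that $r\sum_x\omega_x=rN+2n\le Cn$. For $t\ge0$ and $\beta\in[0,2]$, write $t_x=t\omega_x$ and $\lambda_e=\beta n\Pi_e$.

In the *experiment $(t,\beta)$*, each entry $e$ is observed an independent Poisson$(\lambda_e)$ number of times. We also observe
$$Z_x=\sqrt{t_x}\,u_x+g_x,\qquad x\in\mathcal V,$$
with independent $g_x\sim\mathcal N(0,I_r)$. Let $\mathrm{mmse}_x(t,\beta)$ and $\mathrm{mmse}_e(t,\beta)$ be the minimal mean squared errors for the vector $u_x$ and for $M^*_e$. The side information $Z$ will be removed at the end.

#### A.4.1 The convex program

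Write $v_e(q)=\sigma^2+R_e(q)$ and
$$\Phi_{t,\beta}(q)=\sum_{x,l}\{\psi(q_{xl})+t_x(1-q_{xl})\}+\sum_e\lambda_e\log(v_e(q)/\sigma^2).$$
Then $\Phi=\Phi_{0,1}$. With $s=\psi'(q)=q/(1-q)$,
$$\frac{\partial\Phi_{t,\beta}}{\partial q_{xl}}=s_{xl}-S_{xl}(q),\qquad S_{xl}(q)=t_x+\frac{\gamma_l^2}r\sum_y\frac{\lambda_{xy}\,q_{yl}}{v_{xy}(q)}.\tag{4}$$
A minimizer $q^*$ exists because $\psi(1-)=\infty$. It satisfies $s^*=S(q^*)$. This includes the coordinates where $q^*_{xl}=0$, since there $-S_{xl}$ must be nonnegative.

**Lemma 1.** The function $\Phi_{t,\beta}$ is convex in $b=\psi(q)$. There is $c=c(\sigma,L)>0$ such that
$$\Phi_{t,\beta}(q)-\Phi_{t,\beta}(q^*)\ge\frac14\sum_{x,l}t_x(q_{xl}-q^*_{xl})^2+c\sum_e\lambda_e\big(R_e(q)-R_e(q^*)\big)^2.\tag{5}$$

*Proof.* Let $(\psi(q_1),\psi(q_2))$ move at constant velocity in $(0,\infty)^2$, and write $q_i'=a_iq_i$. Since $\psi''/\psi'=1/(q(1-q))$, we have $q_i''=-(1+s_i)a_i^2q_i$. For $f=1-q_1q_2$, this gives
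$$f'=-q_1q_2(a_1+a_2),\qquad f''=q_1q_2\{(a_1-a_2)^2+s_1a_1^2+s_2a_2^2\}.$$
Moreover, $f\ge q_1q_2(1/s_1+1/s_2)$. By Cauchy–Schwarz, $ff''\ge f'^2$, so $f$ is log-convex. This extends to the boundary by continuity. Sums of log-convex functions are log-convex, so $R_e$ and $v_e$ are log-convex in $b$.

Next, $\psi(q)=\sum_{k\ge2}q^k/k$ is an increasing convex function of $q^2$. Hence $q^2$ and $q$ are concave in $b$. This proves convexity.

Let $q^\circ$ be the midpoint of $q$ and $q^*$ in the variables $b$. The left side of (5) is at least
$$\Phi_{t,\beta}(q)+\Phi_{t,\beta}(q^*)-2\Phi_{t,\beta}(q^\circ).$$
Concavity of $q^2$ gives $2q^\circ-q-q^*\ge(q-q^*)^2/4$ in each coordinate. For $R=R_e(q)$ and $R'=R_e(q^*)$, log-convexity gives $R_e(q^\circ)\le\sqrt{RR'}$. Finally,
$$\log\frac{(\sigma^2+R)(\sigma^2+R')}{(\sigma^2+\sqrt{RR'})^2}\ge\frac{\sigma^2(\sqrt R-\sqrt{R'})^2}{(\sigma^2+L^2)^2}\ge c(R-R')^2.\qquad∎$$

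Write $R^*_e(t,\beta)=R_e(q^*)$. The function $\Phi_{t,\beta}(q)$ is $Cn$-Lipschitz in $(t,\beta)$, uniformly in $q$. So (5) implies, for $\beta,\beta'\in[\frac12,2]$,
$$\sum_e\Pi_e|R^*_e(t,\beta)-R^*_e(t',\beta')|\le C(|t-t'|+|\beta-\beta'|)^{1/2}.\tag{6}$$

#### A.4.2 A bounded number of iterations suffices

Fix $t>0$, $\beta\in(0,2]$ and an integer $K\ge3$. Call a vertex $x$ *heavy* if $D_x>Kr$, and *ordinary* otherwise.

Start from $q^0_{xl}=t_x/(1+t_x)$. Heavy vertices keep this value. For an ordinary $x$, let $q_x^k$ minimize $\Phi_{t,\beta}$ over the block $q_x$, with all other blocks fixed at $q^{k-1}$.

In the variable $\kappa=1-q_x$, this means minimizing
$$\sum_l\{(1+t_x)\kappa_l-\log\kappa_l\}+\sum_y\lambda_{xy}\log v_y(\kappa),\tag{7}$$
where
$$v_y(\kappa)=\frac1{w_y}+\frac1r\sum_l\gamma_l^2q^{k-1}_{yl}\kappa_l,\qquad \frac1{w_y}=\sigma^2+\frac1r\sum_l\gamma_l^2(1-q^{k-1}_{yl}).$$
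The function (7) is strictly convex in $\log\kappa$. Hence $q^k_x$ is the unique solution of $q_{xl}=S_{xl}/(1+S_{xl})$.

Each $S_{xl}$ is nondecreasing in all its arguments. The solution is therefore the limit of fixed-point iteration from 0, and it is nondecreasing in the other blocks. Since $q^1\ge q^0$, the sequence $q^k$ is nondecreasing.

**Lemma 2.** For some $1\le k\le K$,
$$\Phi_{t,\beta}(q^k)-\Phi_{t,\beta}(q^*)\le Cn\,\frac{\log K}K,$$
where $C$ depends on $t,\sigma,L$ but not on $K$.

*Proof.* By monotonicity, $t\omega_x\le s^k_{xl}\le S_{xl}(q^k)\le C\omega_x$. Also $b^*_{xl}\le\log(1+s^*_{xl})\le\log(1+C\omega_x)$. Convexity in $b$ and (4) bound the difference by
$$\sum_{x,l}\Big(\frac{S_{xl}(q^k)}{s^k_{xl}}-1\Big)b^*_{xl}.$$
A heavy vertex contributes at most $Cr\log(1+C\omega_x)\le CD_x(\log K)/K$.

For an ordinary vertex, $b^*_{xl}/s^k_{xl}\le C$. Moreover, $s^k_{xl}$ equals $S_{xl}$ with the other blocks evaluated at $q^{k-1}$. So the ordinary vertices together contribute at most
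$$C\sum_yD_y\|q_y^k-q_y^{k-1}\|_1/r.$$
By monotonicity, these bounds sum over $k$ to at most $Cn$. One of the first $K$ is thus at most $Cn/K$. ∎

#### A.4.3 The iterates are attainable

**Lemma 3.** For fixed $t>0$, $\beta$ and $K$, uniformly in $k\le K$, $x$ and $e$,
$$\mathrm{mmse}_x(t,\beta)\le\sum_l(1-q^k_{xl})+o(r),\qquad \mathrm{mmse}_e(t,\beta)\le R_e(q^k)+o(1).$$

*Proof.* We estimate each $u_x$ by ridge regression on estimates at its neighbours. The observation graph may have many short cycles, so we obtain independence by deleting whole neighbourhoods. Constants in this proof may depend on $t,K,\sigma,L$.

**Step 1: the observation graph.** With probability tending to 1, the following hold uniformly over ordinary $x$.

- (G1) There are at most $3Kr$ observations at $x$.
- (G2) For $1\le k\le K$ and $l\le r$, let $f_y=q^{k-1}_{yl}/v_y(1-q_x^k)$. The sum of $f_y$ over the observations $(x,y)$ is $\sum_y\lambda_{xy}f_y+o(r)$.
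- (G3) Only $o(r)$ observations at $x$ lie on entries observed more than once. For each ordinary $x'\ne x$, only $o(r)$ observations join $x$ to neighbours of $x'$.

The first two follow from Bernstein's inequality, because the $f_y$ are deterministic and bounded, and $\log N=o(r)$. Each count $W$ in (G3) is a sum of independent variables with
$$\mathbb Ee^W\le\exp(CD_x\max_e\lambda_e)=e^{o(r)}.$$
A union bound gives (G3).

From now on we condition on such a graph. The exceptional graphs contribute $o(r)$ and $o(1)$ to the two errors.

**Step 2: a recursive estimator.** Fix an integer $B\ge2$. A *call* $(k,H,F)$ consists of a depth $k$, a set $F$ of deleted vertices, and a group $H\subset F$ with $|H|\le B$. It returns estimates $\hat u_x$ for $x\in H$.

If $k=0$ or $x$ is heavy, put $\hat u_x=\sqrt{t_x}Z_x/(1+t_x)$.

Otherwise, let $T_x$ be the set of $y\notin F$ that are joined to $x$ by exactly one observation and are adjacent to no other ordinary vertex of $H$. These sets are disjoint. Put $F'=F\cup\bigcup_xT_x$. Split each $T_x$ into groups $H'$ of size $B$, the last possibly smaller, and make the calls $(k-1,H',F')$. With $a_y=\Gamma\hat u_y/\sqrt r$ and the weights $w_y$ from (7), define
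$$G=\Big((1+t_x)I+\sum_{y\in T_x}w_ya_ya_y^\top\Big)^{-1},\qquad \hat u_x=G\Big(\sqrt{t_x}Z_x+\sum_{y\in T_x}w_ya_yY_{xy}\Big).$$

For the entry $(i,j)$, start with $H=F=\{i,j\}$. In every call, $F$ is contained in the union of $\{i,j\}$ and the neighbourhoods of at most $KB$ ordinary vertices outside $H$. By (G3), $T_x$ accounts for all but $o(r)$ of the observations at $x$.

Let $\mathcal F(F)$ be generated by the pairs $(u_y,g_y)$ with $y\notin F$, and by the noises on observations with both ends outside $F$. By induction, $\hat u_x$ is a linear function of $u_x$, $g_x$ and the noises on observations from $x$ to $\mathcal V\setminus F$. Its coefficients are $\mathcal F(F)$-measurable.

Consequently, given $\mathcal F(F)$, the vectors $z_x=(u_x,\hat u_x)\in\mathbb R^{2r}$ are independent centred Gaussians. This holds jointly over disjoint groups that share the same $F$.

Let $C_x$ be the conditional covariance of $z_x$. Put
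$$P_1=t_xI+\sum_{y\in T_x}w_ya_y\frac{(\Gamma u_y)^\top}{\sqrt r},\qquad P_2=t_xI+\sigma^2\sum_{y\in T_x}w_y^2a_ya_y^\top.$$
Then
$$C_x=\begin{pmatrix}I&P_1^\top G\\ GP_1&G(P_1P_1^\top+P_2)G\end{pmatrix}.\tag{8}$$
We compare it with
$$\bar C_x=\begin{pmatrix}I&Q_x\\Q_x&Q_x\end{pmatrix},\qquad Q_x=\mathrm{diag}(q_x^k),$$
and write $\Delta_x=C_x-\bar C_x$. At depth 0 and at heavy vertices, $\Delta_x=0$.

**Step 3: moments and the induction hypothesis.** Call a family of random variables *tame* if each of its moments is bounded as $N\to\infty$, uniformly over the family and with a bound independent of $B$. Call it *negligible* if the supremum of its $L^1$ norms tends to 0 as $N\to\infty$ and then $B\to\infty$. If $X$ is tame and negligible and $\Lambda$ is tame, then $\Lambda X$ is negligible by Cauchy–Schwarz.

The operator norms $\|C_x\|$ are tame. Indeed, given $\mathcal F(F')$, the matrix with rows $z_y$, $y\in T_x$, has independent Gaussian rows. By the usual net argument, its norm is at most
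$$C\max_y\|C_y\|^{1/2}(\sqrt r+a)$$
with probability at least $1-e^{-a^2}$. The recursion contains $O(r^K)$ estimates. A union bound, (8) and induction on the depth show that even their largest $\|C_x\|$ is tame.

We prove the following by induction on the depth.

> $(*)$ Let $A$ be a random matrix with $\|A\|\le1$, conditionally independent of $(z_y)_{y\in T_x}$ given $\mathcal F(F')$. Then $r^{-1}\mathrm{tr}(\Delta_xA)$ is negligible, uniformly in $A$.

We first record a consequence. For distinct $x,x'\in H$, the sets $T_x$ and $T_{x'}$ are disjoint. So $(*)$ implies, for every deterministic $J$ of bounded norm,
$$r^{-1}\mathrm{tr}(\Delta_xJ\Delta_{x'}J)\ \text{ is negligible.}\tag{9}$$
Define
$$\delta(H)=\sup_{\|A\|\le1}\frac1r\sum_{x\in H}|\mathrm{tr}(\Delta_xA)|.$$
Cauchy–Schwarz gives $\delta(H)^2\le\frac2r\sum_{x,x'\in H}|\mathrm{tr}(\Delta_x\Delta_{x'})|$. There are at most $B$ diagonal terms, and (9) controls the others. Hence
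$$\delta(H)^2/B^2\ \text{ is negligible.}\tag{10}$$

**Step 4: replacing the neighbours.** Assume (10) at depth $k-1$. Let $\bar z_y\sim\mathcal N(0,\bar C_y)$, $y\in T_x$, be independent of each other and of everything else. Regard $f=\mathrm{tr}(C_xA)$ as a function of $(z_y)_{y\in T_x}$ through (8). Replace $z_y$ by $\bar z_y$, one at a time and group by group.

When $y$ is to be replaced, first omit it from the sums defining $G,P_1,P_2$. Inserting a vector $z$ in its place changes each of these matrices by a matrix of rank at most one. By the Sherman–Morrison formula, the resulting increment $\Psi_y(z)$ of $f$ is a polynomial, with bounded degree and coefficients, in the following quantities:

- a bounded number of quadratic forms $z^\top A_\nu^{(y)}z/r$;
- the factor $(1+w_ya^\top Ga)^{-1}$, where $a^\top Ga\ge0$ is one of those forms.

Each $A_\nu^{(y)}$ is built from a bounded number of products of $\Gamma$, blocks of $A$, and the matrices $G,P_1,P_1^\top,P_2$ with $y$ omitted. Its norm is tame, and it is conditionally independent of $z_y$ and $\bar z_y$.

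At $z=z_y$, the quadratic form equals $\mathrm{tr}(C_yA_\nu^{(y)})/r$ plus $r^{-1/2}$ times a tame variable. The same holds at $\bar z_y$ with $\bar C_y$. Therefore
$$|\Psi_y(z_y)-\Psi_y(\bar z_y)|\le\Lambda_y\Big(r^{-1/2}+\frac1r\sum_\nu|\mathrm{tr}(\Delta_yA^{(y)}_\nu)|\Big),$$
with $\Lambda_y$ tame.

As $y$ ranges over one group $H'$, the matrix $A^{(y)}_\nu$ changes by a matrix of rank $O(B)$. So
$$\frac1r\sum_{y\in H'}|\mathrm{tr}(\Delta_yA^{(y)}_\nu)|\le\Lambda\big(\delta(H')+B^2/r\big),$$
with $\Lambda$ tame. There are at most $3Kr/B+1$ groups. Summing over them, and using (10) and Cauchy–Schwarz, we find that $(f(z)-f(\bar z))/r$ is negligible.

The increments $\Psi_y(\bar z_y)$ are tame, so the Efron–Stein inequality gives $\mathrm{Var}(f(\bar z)\mid A)=O(r)$. It remains to compute $\mathbb EC_x(\bar z)$.

**Step 5: the Gaussian design.** The matrix $\mathbb EC_x(\bar z)$ is the unconditional covariance of $(u_x,\hat u_x)$ when the neighbours are the $\bar z_y$. In that model, $u_y-\hat u_y$ is independent of $\hat u_y$. Thus
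$$Y_{xy}=a_y^\top u_x+\zeta_y.$$
Given $u_x$ and all the $a_y$, the $\zeta_y$ are independent centred Gaussians with variances
$$\sigma^2+\frac1r\sum_l\gamma_l^2(1-q^{k-1}_{yl})u_{xl}^2=\frac1{w_y}+O_{L^2}(r^{-1/2}).$$
Rescale them to have variances exactly $1/w_y$. The linear map from $\zeta$ to $\hat u_x$ has norm at most $1/\sigma$. So the rescaling changes $\hat u_x$ by $O(1)$ in $L^2$, and changes the covariance by $O(\sqrt r)$ in trace norm.

After rescaling, $\hat u_x$ is the exact posterior mean in a Gaussian linear model with posterior covariance $G$. Hence
$$\mathrm{Cov}(\hat u_x,u_x)=\mathrm{Cov}(\hat u_x)=I-\mathbb EG.$$
By sign symmetry, $\mathbb EG=\mathrm{diag}(\kappa)$ for some vector $\kappa$. Moreover, $1\ge\kappa_l\ge1/\mathbb E(G^{-1})_{ll}\ge c>0$.

Let $G^{(y)}$ denote $G$ with $y$ omitted. From $G^{-1}G=I$ we obtain
$$1=(1+t_x)G_{ll}+\sum_{y\in T_x}\frac{a_{yl}(G^{(y)}a_y)_l}{1/w_y+a_y^\top G^{(y)}a_y}.$$
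Each denominator is $v_y(\kappa)+O_{L^2}(r^{-1/2})$. This follows from the variance formula for Gaussian quadratic forms, the fact that $G-G^{(y)}$ has trace norm at most 1, and Efron–Stein. Also $\sum_l|a_{yl}(G^{(y)}a_y)_l|\le\|a_y\|^2$. Taking expectations gives $\|\rho(\kappa)\|_1=O(\sqrt r)$, where
$$\rho_l(\kappa)=\kappa_l\Big(1+t_x+\frac{\gamma_l^2}r\sum_{y\in T_x}\frac{q^{k-1}_{yl}}{v_y(\kappa)}\Big)-1.$$

The vector $\kappa'=1-q^k_x$ is stationary for (7) and lies in $[c,1]^r$. By (G2) and Step 2, $\|\rho(\kappa')\|_1=o(r)$.

Now $\rho$ is the gradient in $\log\kappa$ of (7), with $\lambda_{xy}$ replaced by $\mathbf 1_{y\in T_x}$. Every term of that function is convex in $\log\kappa$. Therefore
$$\|\kappa-\kappa'\|_2^2\le\langle\kappa-\kappa',\log\kappa-\log\kappa'\rangle\le\langle\rho(\kappa)-\rho(\kappa'),\log\kappa-\log\kappa'\rangle=o(r).$$
Thus $\mathbb EC_x(\bar z)-\bar C_x$ has trace norm $o(r)$. This proves $(*)$.

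**Step 6: conclusion.** Apply $(*)$ to the initial call, with a deterministic $A$. It shows that $r^{-1}\mathbb E\|u_x-\hat u_x\|^2$ differs negligibly from $r^{-1}\sum_l(1-q^k_{xl})$.

For $J=\mathrm{diag}(\Gamma,-\Gamma)$, conditional independence gives
$$\mathbb E\Big(M^*_{ij}-\frac{\hat u_i^\top\Gamma\hat u_j}{\sqrt r}\Big)^2=\frac1r\,\mathbb E\,\mathrm{tr}(C_iJC_jJ).$$
By $(*)$ and (9), this differs negligibly from $r^{-1}\mathrm{tr}(\bar C_iJ\bar C_jJ)=R_{ij}(q^k)$. The minimal errors do not depend on $B$, so we may let $B\to\infty$. ∎

#### A.4.4 The matching lower bound

Combine Lemmas 2 and 3 with (5), and let $K\to\infty$. For fixed $t,\beta>0$, we get
$$\sum_x\omega_x\,\mathrm{mmse}_x(t,\beta)\le\sum_{x,l}\omega_x(1-q^*_{xl})+o(n),\qquad \sum_e\Pi_e\big(\mathrm{mmse}_e(t,\beta)-R^*_e(t,\beta)\big)_+\to0.\tag{11}$$

**Mutual information.** Let $\mathcal I(t,\beta)$ be twice the mutual information between $u$ and the experiment $(t,\beta)$. Let $\iota_e(t,\beta)$ be twice the further information given by one new observation $Y_e$ of the entry $e$. It is nonincreasing in $t$ and $\beta$.

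The I-MMSE identity of Guo et al. (2005) states that the derivative of the information with respect to the signal-to-noise ratio of a Gaussian channel is half the minimal mean squared error. Together with differentiation of the Poisson law, it gives
$$\partial_t\mathcal I=\sum_x\omega_x\,\mathrm{mmse}_x,\qquad\partial_\beta\mathcal I=n\sum_e\Pi_e\iota_e.$$
Since Gaussian laws maximize entropy for a given variance,
$$\iota_e\le\log(1+\mathrm{mmse}_e/\sigma^2).\tag{12}$$

Put $\Phi^*(t,\beta)=\min\Phi_{t,\beta}$. For $t,\beta>0$ the minimizer is unique, so
$$\partial_t\Phi^*=\sum_{x,l}\omega_x(1-q^*_{xl}),\qquad\partial_\beta\Phi^*=n\sum_e\Pi_e\log(1+R^*_e/\sigma^2).$$
The second formula also holds at $t=0$, because $R^*$ is unique.

The function $\Xi=(\Phi^*-\mathcal I)/n$ has bounded derivatives. By (11) and (12), both derivatives have nonnegative lower limits at every $t,\beta>0$.

Both $\Phi^*(t,0)$ and $\mathcal I(t,0)$ equal $r\sum_x\log(1+t_x)$, so $\Xi(t,0)=0$. For large $T$, evaluate $\Phi_{T,\beta}$ at the minimizer of $\Phi_{T,0}$ and use $\mathcal I(T,\beta)\ge\mathcal I(T,0)$. This gives $\Xi(T,\beta)\le C/T$.

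Integrate from $(t,0)$ to $(t,\beta)$, and then to $(T,\beta)$. Fatou's lemma yields
$$-o(1)\le\Xi(t,\beta)\le C/T+o(1).$$
Since $T$ is arbitrary, $\Xi(t,\beta)\to0$. The Lipschitz bound extends this to $t=0$.

One observation carries bounded information, so replacing the Poisson sample size by $n$ changes the information by $O(\sqrt n)$. This proves the information formula in (a).

**Risk with side information.** The function $\mathcal I(t,\cdot)$ is concave, and $n^{-1}\partial_\beta\Phi^*$ is equicontinuous by (6). Comparing difference quotients gives, for $t\ge0$ and $\beta\in(\frac12,2)$,
$$\sum_e\Pi_e\iota_e(t,\beta)=\sum_e\Pi_e\log\big(1+R^*_e(t,\beta)/\sigma^2\big)+o(1).\tag{13}$$
All the entrywise errors lie in $[0,L^2]$, where the function $R\mapsto\log(1+R/\sigma^2)$ is bi-Lipschitz. For $t>0$, (11), (12) and (13) therefore imply
$$\sum_e\Pi_e|\mathrm{mmse}_e(t,\beta)-R^*_e(t,\beta)|\to0.\tag{14}$$

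**Removing the side information.** The difference $\iota_e(0,\beta)-\iota_e(t,\beta)$ is twice the conditional information between $Y_e$ and $Z$, given the observed entries. Clip $Y_e$ at any level $a>0$, and use Pinsker's inequality and $\mathbb EY_e^4\le C$. This gives
$$0\le\mathrm{mmse}_e(0,\beta)-\mathrm{mmse}_e(t,\beta)\le2a^2\big(\iota_e(0,\beta)-\iota_e(t,\beta)\big)+C/a^2.$$
By (13) and (6), the $\Pi$-average of the right side is at most $Ca^2\sqrt t+C/a^2+o(1)$. Let $t\to0$ and then $a\to\infty$. Using (6) again, we obtain (14) at $t=0$.

**Fixed sample size.** Let $k=(1+o(1))n$. For each fixed $\varepsilon>0$, monotonicity in the sample size places $\mathrm{mmse}_e(k)$ between $\mathrm{mmse}_e(0,1+\varepsilon)-o(1)$ and $\mathrm{mmse}_e(0,1-\varepsilon)+o(1)$, uniformly in $e$. By (14) and (6),
$$\sum_e\Pi_e|\mathrm{mmse}_e(k)-R_e^*|\to0.\tag{15}$$
This completes the proof of (a).

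**Part (b).** The law in Assumption 1 satisfies the conditions of Theorem 2. Assumption 2 gives $n\le mp$ for large $N$. The two remainder terms in Theorem 2 are therefore $O(r\log^4N/N)$ and $O(\log^{-2}N)$.

Apply (15) with $k=n-h$ and $k=n$. It shows that the nonnegative quantities $\mathbb E(\widetilde M_e-M^*_e)^2-\mathrm{mmse}_e(n)$ have $\Pi$-average $o(1)$. Together with (a), this proves (b). ∎

### A.5 Proofs of the corollaries

Take $\beta=1$ and put $W_{el}=\lambda_e\gamma_l^2/(rv_e)$. For $T\subset\mathcal V$, let $E(T)$ be the set of entries with both ends in $T$.

For $t>0$, the minimizer satisfies $1\ge\sum_yW_{xy,l}\,q_{yl}/s_{xl}$ by (4). We also have
$$\frac{q_y}{s_x}+\frac{q_x}{s_y}\ge2-q_x-q_y\ge1-q_xq_y,\qquad \frac{q_y}{s_x}\ge q_y(1-q_x).$$
Summing over $x\in T$ gives, for each $l$,
$$|T|\ge\sum_{(i,j)\in E(T)}W_{ij,l}(1-q_{il}q_{jl})+\sum_{x\in T,\,y\notin T}W_{xy,l}\,q_{yl}(1-q_{xl}).\tag{16}$$
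As $t\to0$, a subsequence of minimizers converges to a minimizer $q$ of $\Phi$, which satisfies (16). We use this $q$ below.

**Proof of Corollary 1.** Take $T=\mathcal V$ in (16) and use $v_e\le\sigma^2+\bar\gamma^2$. Each factor then contributes at most $(\sigma^2+\bar\gamma^2)N/n$ to $\sum_e\Pi_eR^*_e$. Factor $l$ also contributes at most $\gamma_l^2/r$. Use the first bound for $l\le k$ and the second for $l>k$. Finally, $\mathbb E\|M^*_{(k)}-M^*\|_{F,\Pi}^2=r^{-1}\sum_{l>k}\gamma_l^2$. ∎

**Proof of Corollary 2.** Put $\varepsilon_x=r^{-1}\sum_l\gamma_l^2(1-q_{xl})>0$. Then
$$\max(\varepsilon_i,\varepsilon_j)\le R^*_{ij}\le\varepsilon_i+\varepsilon_j.$$
For $a>0$, define
$$U_a=\{x:\varepsilon_x\le a\},\qquad \partial(a)=\sum_{x\in U_a,\,y\notin U_a}\lambda_{xy}\,\varepsilon_x/\varepsilon_y .$$
Since $z\log(1/z)\le1$ on $(0,1]$, we have $\int_0^\infty\partial(a)\,da/a\le n$. So every interval $[a_0,a_1]$ contains a point $a$ with $\partial(a)\le n/\log(a_1/a_0)$. Let $\mathcal S$ be the vertex set of the core.

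(i) Choose such a point in $[\sigma,\sqrt\sigma]$. Put $T=\mathcal S\setminus U_a$ and $E'=E(\mathcal S)\setminus E(\mathcal S\setminus T)$. Optimality of the core gives $\lambda(E')\ge(1+\eta)r|T|$.

Sum (16) over $l$ and keep only the entries of $E'$. An entry inside $T$ contributes $\lambda_eR^*_e/v_e$. An entry from $x\in T$ to $y\notin T$ contributes $\lambda_e(R_e^*-\varepsilon_y)/v_e$. On these entries $v_e\ge\varepsilon_x>a$, so
$$r|T|\ge(1-\sigma^2/a)\lambda(E')-\partial(a).$$
It follows that $\frac\eta4\lambda(E')\le\partial(a)\le2n/\log(1/\sigma)$. Every other entry of the core has $R^*_e\le2a\le2\sqrt\sigma$.

(ii) Choose such a point in $[\delta,\eta\gamma_r^2/2]$. Put $T=U_a\setminus\mathcal S$ and $E'=E(\mathcal S\cup T)\setminus E(\mathcal S)$. Optimality of the core gives $\lambda(E')\le(1-\eta)r|T|$.

Multiply $s_{xl}=S_{xl}(q)$ by $1-q_{xl}$ and sum over $l$ to get
$$\sum_lq_{xl}=\sum_y\lambda_{xy}\frac{R^*_{xy}-\varepsilon_y}{v_{xy}}.$$
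For $x\in T$, the left side is at least $(1-\eta/2)r$. Sum over $x\in T$. Each entry of $E'$ contributes at most $\lambda_e$, because $2R^*_{ij}-\varepsilon_i-\varepsilon_j\le R^*_{ij}$. The other entries contribute at most $\partial(a)$ in total. Thus
$$(1-\eta/2)r|T|\le\lambda(E')+\partial(a),$$
and so $\lambda(E')\le r|T|\le2\partial(a)/\eta$. Every entry outside the core with $R^*_e\le\delta$ belongs to $E'$. ∎
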